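# A Memory Threshold for Overcoming Spectral Bias: Physics-Informed Neural Networks with Inexact Gradients in the Overparameterized Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauss–Newton and full-memory quasi-Newton methods train physics-informed neural networks to much higher accuracy than L-BFGS. Spectral bias alone cannot explain this, because with exact gradients the conjugate gradient method overcomes it while storing two vectors. We prove that memory becomes necessary once gradients carry an arbitrarily small worst-case relative error.

We work in the infinite-width kernel limit for a linear second-order PDE. We consider all methods that store $m$ vectors and form linear combinations of gradients and Hessian–vector products, with unrestricted coefficients. Suppose that the ratio of consecutive kernel eigenvalues tends to one. Then, for every fixed $m$ and every source term, the errors can keep the residual after $k$ steps at least half as large as the part of the source belonging to eigenvalues below $c/k^2$.

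We verify this spectral hypothesis for tanh networks with Gaussian weights and centers on bounded domains in $\mathbb R^d$, under a local analyticity and nondegeneracy condition. For these networks and a fixed error level, we exhibit a source term for which accuracy $\varepsilon$ requires $\varepsilon^{-1+o(1)}$ steps whenever $m=o(\log^{3d/2-1}(1/\varepsilon))$. Under the same errors, memory and step count $O(\log^{3d/2+1}(1/\varepsilon))$ suffice, and Gauss–Newton with decreasing regularization needs $O(\log(1/\varepsilon))$ steps.

## 1 Introduction

Physics-informed neural networks (PINNs) [21] are commonly trained with L-BFGS. Experiments show that Gauss–Newton and dense quasi-Newton methods can reach errors that are smaller by orders of magnitude [18, 26]. Riedl, Sirignano and Spiliopoulos [23] identified the infinite-width limit of regularized Newton and Gauss–Newton training. They showed that the regularizer acts as a spectral filter that counteracts the spectral bias of gradient descent. Each step of these methods requires solving a large linear system. We ask whether a method that stores only a few vectors can achieve the same effect.

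As in [23], consider

$$\mathcal Lu=h\ \text{ in }U\subset\mathbb R^d,\qquad u=0\ \text{ on }\partial U,\tag{1.1}$$

where $\mathcal L$ is linear and of second order. The solution is approximated by the neural network (NN)

$$g^N_\theta(x)=\frac{\chi(x)}{N^\beta}\sum_{i=1}^Nc^i\sigma(w^i\cdot x+\eta^i),\qquad \beta\in(1/2,1).$$

The factor $\chi$ enforces the boundary condition, and the neurons are initialized independently with law $\mu_0$.

For $\vartheta=(c,w,\eta)$, let $s_\vartheta(x)$ be the gradient of $c\sigma(w\cdot x+\eta)$ with respect to $\vartheta$. In the overparameterized limit, the parameter displacement is an element $a$ of $\mathcal X=L^2(\mu_0;\mathbb R^{d+2})$. The NN function and the loss become

$$g_a=\chi\,\mathbb E[s_\vartheta\cdot a(\vartheta)],\qquad L^*(a)=\tfrac12\|h-Sa\|_{L^2(U)}^2,\qquad Sa:=\mathcal Lg_a.\tag{1.2}$$

The kernel operator $K=SS^*$ is denoted by $\mathcal LT_{B_0^*}$ in [23]. The limiting Newton and Gauss–Newton iteration derived there is

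$$a_{k+1}=a_k+\alpha(\gamma+S^*S)^{-1}S^*(h-Sa_k),\qquad a_0=0.\tag{1.3}$$

All results below concern the model (1.2).

**Training with limited memory.** A *method with memory $m$* stores vectors $b^1,\dots,b^m\in\mathcal X$, which are initially zero. One step consists of three operations.

1. The method chooses $t\in\mathbb R$ and $a\in\operatorname{span}\{b^1,\dots,b^m\}$.
2. It receives $S^*\hat r$, where $\hat r$ approximates $r=th-Sa$.
3. It replaces the stored vectors by $m$ linear combinations of $b^1,\dots,b^m$ and $S^*\hat r$.

Up to sign, $t=1$ gives a gradient and $t=0$ gives a Hessian–vector product. After $k$ steps, the method outputs some $a_k$ in the span of the stored vectors, with residual $r_k=h-Sa_k$.

The scalar coefficients are unrestricted. They may depend on $K$, on $h$, on the whole history and on random choices. In particular, exact line searches are free. The class contains:

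- gradient descent, momentum methods and nonlinear conjugate gradients;
- Anderson acceleration of bounded depth;
- unpreconditioned Hessian-free Newton methods with short recurrences;
- L-BFGS with $M$ pairs and any scalar initial matrices, for which $m=2M+2$.

We call the answers *$\delta$-accurate* if

$$\|\hat r-r\|\le\delta\|r\|\tag{1.4}$$

at every step. Such errors vanish with the residual, so they do not impose an accuracy floor.

### 1.1 Contributions

- *Spectral bias of every limited-memory method.* Suppose that the eigenvalues of $K$ satisfy $\lambda_{n+1}/\lambda_n\to1$. Theorem 2.3 shows that, for every $m$ and every $\delta>0$, worst-case errors keep the residual after $k$ steps at least half as large as the part of $h$ below the spectral level $c/k^2$. It holds for every source term. Theorem 2.4 treats much smaller errors when $K$ has multiple eigenvalues.

- *Upper bounds under the same errors.* For $h$ in the range of $S$, Theorem 2.5 gives geometric convergence of Gauss–Newton with decreasing regularization. It also bounds the step count of a full-memory gradient method by a log-determinant of $K$, and it shows that our lower-bound exponent is sharp as $\delta\to0$ for errors that are small in each spectral band.

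- *The local eigenvalue density of a PINN kernel.* For the tanh networks of Assumption 2.2, Theorem 2.6 shows that each interval of fixed relative length around a small $\lambda$ contains at least $c\log^{3d/2-1}(1/\lambda)$ eigenvalues.

- *A memory threshold.* For these networks, Corollary 2.7 gives an exponential separation between limited and full memory on one fixed PDE. It locates the critical memory within a factor of order $\log^2(1/\varepsilon)$.

The lower bounds concern worst-case errors. We do not prove them for random errors, and the separation is false for exact gradients. Coordinate-wise methods such as Adam, and methods with external preconditioners, lie outside the class considered.

**Mathematical challenges.** Classical lower bounds choose a Hessian with more relevant eigenvalues than the method has steps. Here the Hessian is given, and only polylogarithmically many eigenvalues matter at accuracy $\varepsilon$. The lower bound must therefore last far longer than the effective dimension. We obtain it by reusing directions that the method has discarded. This allows a finite cluster of eigenvalues to imitate an interval of continuous spectrum indefinitely.

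The construction needs eigenvalues in narrow spectral windows, which decay estimates do not provide. We find these eigenvalues by constructing wave packets whose error is small relative to the eigenvalue itself, although that eigenvalue is stretched-exponentially small in the frequency.

### 1.2 Organization

Section 2 states the assumptions and results. Section 3 proves the lower bounds, and Section 4 proves the upper bounds. Section 5 analyzes the spectrum and deduces the memory threshold.

### 1.3 Related works

*Training of PINNs:* The kernel description of spectral bias appears in [27], and ill-conditioning is studied in [22]. Convergence without a spectral gap is proved for gradient descent in [11] and for Newton and Gauss–Newton methods in [23]. Gao [7] lists the analysis of L-BFGS for PINNs as an open direction. Ming and Yu [17] prove singular-value decay for tanh feature matrices. Global rates for full-memory BFGS on convex problems with exact gradients are given in [6, 12].

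*Conjugate gradients in finite precision:* The closest precedent is Greenbaum's theorem [8], see also [9]. It relates perturbed Lanczos and conjugate gradient recurrences to exact ones for a larger matrix with clustered eigenvalues. Our Lemma 3.1 is inspired by this result and goes in the converse direction: it realizes a prescribed redistribution of the spectrum for every limited-memory method. Musco, Musco and Sidford [19] prove polynomial degree lower bounds on a constructed union of short intervals, which limit Greenbaum-type analyses. Kelner et al. [13] study first-order complexity for objectives with several separated scales.

*Oracle and memory lower bounds:* The use of residual polynomials in lower bounds is classical [20], and is developed for oblivious methods in [2]. Trade-offs between bits of memory and queries are known for constructed nonsmooth convex and feasibility problems [4, 16]. Those results allow more general algorithms. Ours concerns linear-span methods on a given quadratic problem.

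*Algorithms used for the upper bounds:* The three schemes in Theorem 2.5 are versions of Levenberg–Marquardt iteration [10], Shor's space dilation [25], and gradient descent with long steps [1, 13]. We include the short estimates needed for our error model.

### 1.4 Notation

Unmarked norms are those of $L^2(U)$ or $\mathcal X$. The positive eigenvalues of $K$ are $\lambda_1\ge\lambda_2\ge\cdots$, counted with multiplicity, and $e_n$ are corresponding orthonormal eigenfunctions. We write $\Pi_I$ for the spectral projection onto $I\subset[0,\infty)$ and $\mu_h(I)=\|\Pi_Ih\|^2$ for the spectral measure of $h$. The Fourier transform is $\widehat f(\zeta)=\int f(x)e^{-i\zeta\cdot x}dx$. Positive constants $c,C$ may change from line to line.

## 2 Discussion of the Main Results

### 2.1 Assumptions

The first assumption holds throughout.

**Assumption 2.1 (PDE and NN).**

- **A1** The set $U$ is bounded and open, $h\in L^2(U)$, and $\mathcal L=\sum_{|\nu|\le2}A_\nu D_\nu$ with real $A_\nu\in L^\infty(U)$.
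- **A2** The function $\chi\in C_b^3(\mathbb R^d)$ is positive in $U$ and zero on $\partial U$.
- **A3** We have $\sigma\in C_b^4(\mathbb R)$. Under $\mu_0$, the variable $c$ is bounded and $\mathbb E|w|^4<\infty$.

Since $|\mathcal L(\chi s_\vartheta)|\le C(1+|w|^2)$, the operator $S$ is Hilbert–Schmidt and $K$ is of trace class.

The second assumption is used only in Theorem 2.6 and Corollary 2.7.

**Assumption 2.2 (Tanh network).**

- **B1** The activation is $\sigma=\tanh$. At initialization, $\eta=-w\cdot y$, where the weight $w$ and the center $y$ are independent standard Gaussian vectors. The variable $c$ is independent of them and centered, with $\mathbb Ec^2>0$.
- **B2** Near some $x_0\in U$, the functions $\chi$ and $A_\nu$ are real analytic. The principal symbol $P(x,\omega)=\sum_{|\nu|=2}A_\nu(x)\omega^\nu$ does not vanish identically at $x=x_0$.

This initialization is among those allowed in [23]. We use the form of the biases in the proof, and do not treat Gaussian biases that are independent of the weights.

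### 2.2 Spectral bias under limited memory

Fix $\delta\in(0,1/4]$ and put $q=1+\delta/2$. The intervals $(q^{j-1},q^j]$, $j\in\mathbb Z$, are called *bands*. The answers are *bandwise $\delta$-accurate* if $\hat r-r$ has no component in $\ker K$ and

$$\|\Pi_I(\hat r-r)\|\le\delta\|\Pi_Ir\|\qquad\text{for every band }I.\tag{2.1}$$

This implies both (1.4) and $\|S^*\hat r-S^*r\|\le\delta\sqrt q\,\|S^*r\|$. In particular, a small high-frequency component is never hidden by an error of the size of a larger low-frequency component.

A band is *crowded* if it contains at least $m+2$ eigenvalues. A band endpoint $\bar\lambda$ is a *crowding level* if all bands in $(0,\bar\lambda]$ are crowded. If $K$ has infinite rank and $\lambda_{n+1}/\lambda_n\to1$, a crowding level exists for every $m$ and $\delta$.

An *error rule* chooses each $\hat r$ from the current query and the preceding history.

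**Theorem 2.3 (Spectral bias of limited-memory methods).** *Let $\bar\lambda$ be a crowding level for $(m,\delta)$, let $h\in L^2(U)$, and let $k\ge1$.*

*(i) There is a $\delta$-accurate error rule under which every method with memory $m$ satisfies*

$$\min_{j\le k}\|r_j\|\ge\frac12\big\|\Pi_{[0,\;\delta\bar\lambda/(300k^2)]}\,h\big\|.$$

*(ii) There is a bandwise $\delta$-accurate error rule under which every method with memory $m$ satisfies*

$$\min_{j\le k}\|r_j\|\ge\frac13\min\Big\{\|\Pi_Ih\|:\ I\text{ is a band meeting }\big[\bar\lambda/(32k^2),\bar\lambda\big]\Big\}.$$

Gradient descent with a constant step resolves eigenvalues down to order $1/k$. Thus a fixed amount of memory can improve the guaranteed resolution to order $1/k^2$ at best.

The crowding level can be extremely small when $\delta$ is small. The next result needs only one crowded band per scale. Multiple eigenvalues provide such bands for every $\delta$.

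**Theorem 2.4 (Very small errors).** *Let $\bar\lambda>0$, and let $I_i\subset[4^{-i}\bar\lambda,\,2\cdot4^{-i}\bar\lambda]$, $i=1,\dots,J$, be crowded bands. Put $L=\log(16e/\delta)$ and $n=\lceil8\sqrt L\rceil$. For every $h$, there is a bandwise $\delta$-accurate error rule under which every method with memory $m$ satisfies*

$$\|r_k\|\ge\frac12\min_{i\le J}\|\Pi_{I_i}h\|\qquad\text{whenever}\qquad k<\frac{e^{J/n}}{250L}.$$

### 2.3 Convergence with inexact gradients

**Theorem 2.5 (Upper bounds).** *Let $h=Sa^*$ with $\|a^*\|\le R$, let $0<\varepsilon<\|h\|$, and let $\delta\le1/4$.*

*(i) Run (1.3) with $\delta$-accurate gradients, $\alpha=1$ and $\gamma_k=\frac{\|h\|^2}{4R^2}\left(\frac4{25}\right)^k$. Then $\|r_k\|\le2^{-k}\|h\|$.*

*(ii) There is a method using $\delta$-accurate gradients that reaches $\|r_k\|\le\varepsilon$ with memory and step count both at most*

$$\log_2\det\big(\mathrm{Id}+8R^2\varepsilon^{-2}K\big).\tag{2.2}$$

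*With exact gradients, conjugate gradients satisfies the same step bound with memory $2$.*

*(iii) For each $p\in(1/2,1)$ there are $\delta_0,C>0$ such that the following holds for $\delta\le\delta_0$. With bandwise $\delta$-accurate gradients, gradient descent with prescribed step sizes reaches $\|r_k\|\le\varepsilon$ within*

$$C(\lambda_1R^2/\varepsilon^2)^p\log(2\|h\|/\varepsilon)$$

*steps. It has memory $1$.*

The method in (ii) is explicit. Apart from the gradients, it uses only the inexact loss values $\frac12\|\hat r\|^2$.

### 2.4 The memory threshold for tanh networks

**Theorem 2.6 (Spectrum of the kernel operator).** *Let Assumption 2.2 hold and fix $q>1$. The following statements hold for all sufficiently small $\lambda>0$.*

*(i) At most $C\log^{3d/2}(1/\lambda)$ eigenvalues are at least $\lambda$.*

*(ii) At least $c_q\log^{3d/2-1}(1/\lambda)$ eigenvalues lie in $(\lambda/q,\lambda]$. In particular, $\lambda_{n+1}/\lambda_n\to1$.*

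*(iii) Suppose also that $d\ge3$, $U$ is a ball centered at the origin, $\mathcal L=-\Delta$, and $\chi$ is radial. Then $(\lambda/q,\lambda]$ contains an eigenvalue whose multiplicity tends to infinity as $\lambda\to0$.*

For the separation, we fix the source term

$$h=\sum_{n\ge1}\frac{\sqrt{\lambda_n}}n\,e_n.\tag{2.3}$$

It equals $Sa^*$ for $a^*=\sum_n n^{-1}\lambda_n^{-1/2}S^*e_n$, and $\|a^*\|^2=\pi^2/6$. Hence (1.1) has the solution $g_{a^*}$, which the limiting network represents exactly.

Let $k_m(\varepsilon,\delta)$ be the least $k$ for which some method with memory $m$ guarantees $\min_{j\le k}\|r_j\|\le\varepsilon$ under all bandwise $\delta$-accurate error rules.

**Corollary 2.7 (Memory threshold).** *Let Assumption 2.2 hold, let $h$ be given by (2.3), and let $\varepsilon\to0$. In (i)–(iii), the error level $\delta\in(0,1/4]$ is fixed.*

*(i) If $m=o(\log^{3d/2-1}(1/\varepsilon))$, then $k_m(\varepsilon,\delta)\ge\varepsilon^{-1+o(1)}$.*

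*(ii) For every $\theta>0$ and all sufficiently small $\delta$, we have $k_1(\varepsilon,\delta)=O(\varepsilon^{-1-\theta})$.*

*(iii) If $m\ge C\log^{3d/2+1}(1/\varepsilon)$, then $k_m(\varepsilon,\delta)\le C\log^{3d/2+1}(1/\varepsilon)$. The Gauss–Newton method of Theorem 2.5 needs $O(\log(1/\varepsilon))$ steps.*

*(iv) In the setting of Theorem 2.6(iii), for all fixed $m\ge1$ and $A>0$,*

$$k_m(\varepsilon,\varepsilon^A)\ge\exp\big(c\sqrt{\log(1/\varepsilon)}\big).$$

For small $\delta$, parts (i) and (ii) show that additional memory barely changes the optimal exponent until it approaches the number of relevant eigenfunctions. Part (iv) shows that, for Poisson's equation on a ball in dimension at least three, even $O(\log(1/\varepsilon))$ correct digits in each band do not guarantee polylogarithmic training with fixed memory.

## 3 Proof Details for Theorems 2.3 and 2.4

### 3.1 Redistribution of the spectrum

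The central observation is that the spectral mass in a crowded band can be moved anywhere within that band.

**Lemma 3.1.** *Let $\mathcal I$ be a family of crowded bands. Let $\mu$ be a measure on $[0,\infty)$ that equals $\mu_h$ outside these bands and satisfies $\mu(I)=\mu_h(I)$ for every $I\in\mathcal I$.*

*There is an error rule satisfying (2.1), with $\delta/2$ on its right-hand side, that has the following property. After $k$ steps of any method with memory $m$, for every $t\in\mathbb R$ and every $a$ in the stored span, there is a real polynomial $p$ with*

$$\deg p\le k,\qquad p(0)=t,\qquad\|th-Sa\|^2=\int p^2\,d\mu.\tag{3.1}$$

*The rule makes no error outside the bands in $\mathcal I$.*

*Proof.* Let $\Pi_{\rm out}$ be the spectral projection onto the complement of these bands. To each stored vector $b^i$ we attach a polynomial $p_i$ of degree at most $k$ with $p_i(0)=0$. We maintain two properties.

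(a) For every $i$, we have $\Pi_{\rm out}Sb^i=p_i(K)\Pi_{\rm out}h$.

(b) For every $I\in\mathcal I$, the vectors $\Pi_Ih,\Pi_ISb^1,\dots,\Pi_ISb^m$ have the same Gram matrix as $1,p_1,\dots,p_m$ in $L^2(I,\mu)$.

Initially both hold with $p_i=0$. For $a=\sum_i\beta_ib^i$, they imply (3.1) with $p=t-\sum_i\beta_ip_i$.

Consider a query $(t,a)$, with residual $r$ and associated polynomial $p$. Fix $I\in\mathcal I$. By (b), there is a linear isometry

$$\iota_I:\operatorname{span}\{1,p_1,\dots,p_m\}\subset L^2(I,\mu)\longrightarrow\operatorname{ran}\Pi_I$$

with $\iota_I1=\Pi_Ih$ and $\iota_Ip_i=\Pi_ISb^i$. In particular, $\iota_Ip=\Pi_Ir$.

Adjoining the function $\lambda p(\lambda)$ to the domain gives a space of dimension at most $m+2$. Since $I$ is crowded, $\iota_I$ extends isometrically to that space. Define the answer by

$$\Pi_I\hat r=(K|_{\operatorname{ran}\Pi_I})^{-1}\iota_I(\lambda p),\qquad\Pi_{\rm out}\hat r=\Pi_{\rm out}r.$$

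Let $\lambda_I$ be the midpoint of $I$. Both $\iota_I(\lambda p)$ and $K\Pi_Ir$ lie within $\frac12|I|\,\|\Pi_Ir\|$ of $\lambda_I\Pi_Ir$. Therefore

$$\|\Pi_I(\hat r-r)\|\le\frac{|I|}{\inf I}\|\Pi_Ir\|=\frac\delta2\|\Pi_Ir\|.$$

This also shows that $\hat r\in L^2(U)$.

The returned vector $v=S^*\hat r$ satisfies $Sv=K\hat r$. Hence (a) and (b) hold for the list enlarged by $v$, with the polynomial $\lambda p$ attached to $v$. Both properties are preserved when the method takes linear combinations, provided we take the same combinations of the polynomials. This completes the induction. ∎

The dimension requirement does not grow with $k$, because inner products with discarded vectors need not be preserved.

### 3.2 Proof of Theorem 2.3

Put $t_j=\bar\lambda\sin^2(\pi j/(2k))$ for $0\le j\le k$, and $\omega_j=1/(2j^2)$ for $1\le j\le k$. Then $t_j\ge\bar\lambda j^2/k^2$ and $\sum_j\omega_j<1$.

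**Lemma 3.2.** *Let $\deg p\le k$ and $p(0)=1$, and put $M^2=\sum_{j=1}^k\omega_jp(t_j)^2$. Then*

$$|p(\lambda)-1|\le8(1+M)\frac{k^2\lambda}{\bar\lambda}\qquad\text{for }0\le\lambda\le\frac{\bar\lambda}{2k^2}.$$

*Proof.* Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials of the nodes $t_j$. These are Chebyshev points of the second kind. Their barycentric weights are proportional to $(-1)^j$, halved at the two endpoints [3].

On $[0,t_1]$ we have $\ell_0(\lambda)=\prod_{j\ge1}(1-\lambda/t_j)\in[0,1]$. Thus, for $j\ge1$ and $\lambda$ in the stated range,

$$|\ell_j(\lambda)|\le\frac{2\lambda}{t_j-\lambda}\,\ell_0(\lambda)\le\frac{4\lambda}{t_j}\le8\omega_j\frac{k^2\lambda}{\bar\lambda}.$$

Insert this into $p(\lambda)-1=\sum_{j\ge1}\ell_j(\lambda)(p(t_j)-1)$ and apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.3(ii).* Put $\lambda_*=\bar\lambda/(32k^2)$, and let $A$ be the minimum of the band norms in the statement. Place mass $A^2/2$ at $\lambda_*$ and mass $A^2\omega_j/2$ at $t_j$ for $1\le j\le k$. The total is at most $A^2$, so no band receives more than its $\mu_h$-mass. Complete this to a measure $\mu$ as in Lemma 3.1 by placing the remaining mass of each affected band anywhere in that band.

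The squared norm of any output residual up to step $k$ is then at least

$$\frac{A^2}2\big(M^2+p(\lambda_*)^2\big),$$

where $\deg p\le k$ and $p(0)=1$. If $M\le1$, Lemma 3.2 gives $p(\lambda_*)\ge1/2$. So the displayed quantity is always at least $A^2/8$. ∎

*Proof of Theorem 2.3(i).* Put $\lambda_*=\delta\bar\lambda/(300k^2)$ and $E=\|\Pi_{[0,\lambda_*]}h\|$. We may assume $E>0$.

*Step 1: A nearby source term.* Let $\mu'$ place mass $(\delta E/8)^2\omega_j$ at $t_j$ for $1\le j\le k$. In each band $I$ containing one of these nodes, lengthen $\Pi_Ih$ until its squared norm is $\mu_h(I)+\mu'(I)$. If $\Pi_Ih=0$, use any direction in $\operatorname{ran}\Pi_I$. The resulting function $\tilde h$ satisfies

$$\|\tilde h-h\|^2\le\sum_I\mu'(I)\le(\delta E/8)^2.$$

We answer all queries by the rule of Lemma 3.1 for $\tilde h$ and $\mu=\mu_h+\mu'$.

*Step 2: The residual bound.* Consider a query or output $(t,a)$ up to step $k$, and put $\tilde r=t\tilde h-Sa$. For $t=1$,

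$$\|\tilde r\|^2=\int p^2\,d\mu_h+(\delta E/8)^2M^2.$$

If $M>8/\delta$, then $\|\tilde r\|\ge E$. Otherwise, Lemma 3.2 gives $|p-1|\le72/300<1/4$ on $[0,\lambda_*]$, so $\|\tilde r\|\ge3E/4$.

By homogeneity, $\|\tilde r\|\ge3|t|E/4$ for every $t$. The true residual $r=th-Sa$ therefore satisfies $\|r\|\ge|t|E/2$.

*Step 3: Accuracy of the answers.* By Step 2, $\|\tilde r-r\|\le|t|\delta E/8\le\delta\|r\|/4$. Hence

$$\|\hat r-r\|\le\frac\delta2\|\tilde r\|+\frac\delta4\|r\|\le\delta\|r\|.$$

After step $k$, the rule answers exactly. ∎

### 3.3 Proof of Theorem 2.4

Apply Lemma 3.1 with $\mu$ uniform on each $I_i$. Suppose that $\|r_k\|<\frac12\min_i\|\Pi_{I_i}h\|$. Then the mean of $p^2$ over each $I_i$ is at most $1/4$. By Jensen's inequality,

$$\sum_{i=1}^Je^{i/n}\frac1{|I_i|}\int_{I_i}\log|p(\lambda)|\,d\lambda\le-e^{J/n}\log2.\tag{3.2}$$

Factor $p(\lambda)=\prod_z(1-\lambda/z)$ over its at most $k$ complex zeros. We show that each zero contributes at least $-8e^3L$ to the left-hand side.

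Fix $z$, put $x=\log_4(\bar\lambda/|z|)$, and let $u_i$ be the mean of $\log|1-\lambda/z|$ over $I_i$. With $y=\lambda/|z|$, we have $|1-\lambda/z|\ge|1-y|$ and $y\in[4^{x-i},2\cdot4^{x-i}]$. This gives

$$u_i\ge\begin{cases}x-i,&i\le x-1,\\-L,&|i-x|<1,\\-4\cdot4^{x-i},&i\ge x+1.\end{cases}$$

The first case uses $4^v-1\ge3^v$ for $v\ge1$. In the second, $y$ ranges over an interval of length at least $\delta/8$, and the mean of $\log|1-y|$ over an interval of length $l$ is at least $\log(l/2)-1$. The third uses $\log(1-y)\ge-2y$ for $0\le y\le1/2$.

The negative terms of $\sum_ie^{i/n}u_i$ thus have total size at most

$$e^{x/n}\Big(2eL+4\sum_{j\ge1}(e/4)^j\Big)\le8Le^{x/n}.$$

We distinguish three cases.

- If $x\ge J+1$, there are no negative terms.
- If $2n+1\le x<J+1$, at least $n$ indices in $\{1,\dots,J\}$ satisfy $n\le x-i\le2n$. They contribute at least $n^2e^{-2}e^{x/n}\ge8Le^{x/n}$, so the whole sum is nonnegative.
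- If $x<2n+1$, the sum is at least $-8e^3L$.

Summing over the zeros in (3.2) yields $8e^3Lk\ge e^{J/n}\log2$. Hence $k\ge e^{J/n}/(250L)$. ∎

## 4 Proof Details for Theorem 2.5

### 4.1 The Gauss–Newton method

The update gives

$$a^*-a_{k+1}=\gamma_k(\gamma_k+S^*S)^{-1}(a^*-a_k)-(\gamma_k+S^*S)^{-1}S^*(\hat r_k-r_k).$$

Since $\sqrt\lambda/(\gamma+\lambda)\le1/(2\sqrt\gamma)$, spectral calculus yields

$$\|a^*-a_{k+1}\|\le\|a^*-a_k\|+\frac{\delta\|r_k\|}{2\sqrt{\gamma_k}},\qquad\|r_{k+1}\|\le\frac{\sqrt{\gamma_k}}2\|a^*-a_k\|+\delta\|r_k\|.$$

Put $R_k=(5/4)^kR$ and $E_k=2^{-k}\|h\|$, so that $\sqrt{\gamma_k}=E_k/(2R_k)$. Induction gives $\|a^*-a_k\|\le R_k$ and $\|r_k\|\le E_k$. This proves (i). ∎

### 4.2 A full-memory method

Start from $a_0=0$ and $B_0=\mathrm{Id}$. Put $v_j=S^*\hat r_j$, $\ell_j=\|\hat r_j\|^2$ and $\tau_j=\langle v_j,B_j^{-1}v_j\rangle$, and update

$$a_{j+1}=a_j+\frac{\ell_j}{\tau_j}B_j^{-1}v_j,\qquad B_{j+1}=B_j+\frac{v_j\otimes v_j}{\tau_j}.$$

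The vector $a_k$ lies in the span of $v_0,\dots,v_{k-1}$, so $k$ steps require memory $k$.

Suppose that $\|r_j\|>\varepsilon$ for all $j<k$. Since $\|\hat r_j-r_j\|\le\|\hat r_j\|/3$, the number

$$\beta_j=\langle v_j,a^*-a_j\rangle=\langle\hat r_j,r_j\rangle$$

satisfies $|\beta_j-\ell_j|\le\ell_j/3$. In particular, $v_j\ne0$ and the step is defined.

For $Q_j=\langle a^*-a_j,B_j(a^*-a_j)\rangle$, expanding the update gives

$$Q_{j+1}=Q_j+\frac{\ell_j^2-2\ell_j\beta_j+(\beta_j-\ell_j)^2}{\tau_j}\le Q_j-\frac29\frac{\ell_j^2}{\tau_j}.$$

As $Q_0\le R^2$ and $\ell_j\ge9\varepsilon^2/16$, it follows that $\sum_{j<k}\ell_j/\tau_j\le8R^2/\varepsilon^2$. Moreover, $v_j\otimes v_j\preceq\ell_jS^*S$. Hence

$$B_k\preceq\mathrm{Id}+8R^2\varepsilon^{-2}S^*S.$$

Each update doubles the Fredholm determinant of $B_j$. Therefore $2^k\le\det(\mathrm{Id}+8R^2\varepsilon^{-2}K)$, which proves (2.2).

With exact gradients, $a_k$ lies in the $k$-th Krylov space of $S^*S$ generated by $S^*h$. Conjugate gradients minimizes the loss over that space and stores only the iterate and one direction. This completes the proof of (ii). ∎

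### 4.3 Gradient descent with long steps

Rescale so that the right endpoint of the band containing $\lambda_1$ is $1$. A step of size $\alpha$ replaces $r$ by $r-\alpha K\hat r$. For a band with right endpoint $\lambda$, it multiplies $\|\Pi_Ir\|$ by at most $e^{F(\log(\alpha\lambda))}$, where

$$F(x)=\log\big(|1-e^x|+2\delta_0e^x\big).$$

For $\delta_0\le1/8$, the function $F$ changes sign once, from negative to positive, and it does so at a positive $x$.

*Step 1: Choice of constants.* The classical Mellin integral

$$\int_{\mathbb R}\log|1-e^x|\,e^{-px}dx=\frac\pi p\cot(\pi p)$$

is negative for $p\in(1/2,1)$. We can therefore fix $\delta_0$ small and an integer $n_0$ large so that $G=F+\max(F,0)/n_0$ satisfies $\int G(x)e^{-px}dx<0$.

This integrand is continuous and has exponentially decaying tails. Hence there are a mesh size $\tau\le\log2$ and constants $X\ge1$, $c>0$ such that

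$$\sum_{j\ge0}G(x+j\tau)e^{-p(x+j\tau)}\le-c\qquad\text{for all }x\le-X.\tag{4.1}$$

*Step 2: One sweep.* Put $\lambda_*=\varepsilon^2/(4R^2)$ and $\alpha_i=e^{-\tau i}/\lambda_*$. Let $i_1$ be the first index with $\alpha_{i_1}\le e^{-X}$. A sweep uses each step size $\alpha_i$, $0\le i\le i_1$, exactly $n_i=\lceil n_0e^{p\tau i}\rceil$ times. It has $O(\lambda_*^{-p})$ steps.

Fix a band with right endpoint $\lambda\le1$, and put $x_i=\log(\alpha_i\lambda)$. The logarithm of its multiplier over a sweep is at most

$$\sum_{i=0}^{i_1}n_iF(x_i)\le n_0(\lambda/\lambda_*)^p\sum_{i=0}^{i_1}G(x_i)e^{-px_i}.$$

If $F(x_0)\ge0$, then $\lambda\ge\lambda_*$. Adding the positive terms with $i<0$ and applying (4.1) bounds this expression by $-c$.

If $F(x_0)<0$, all terms are negative. If in addition $\lambda\ge\lambda_*$, some $x_i$ lies in $[-\log2,0]$, where $F\le\log(3/4)$.

*Step 3: Conclusion.* A sweep increases no band norm, and it contracts all bands with $\lambda\ge\lambda_*$ by a fixed factor. The other bands have total norm at most $\|\Pi_{[0,\lambda_*]}h\|\le\sqrt{\lambda_*}R=\varepsilon/2$. Thus $O(\log(2\|h\|/\varepsilon))$ sweeps suffice, which proves (iii). ∎

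## 5 Proof Details for Section 2.4

Assumption 2.2 holds throughout this section. Write $w=\rho\omega$ with $|\omega|=1$, and put $b=\omega\cdot y$. Then

$$w\cdot x+\eta=\rho(\omega\cdot x-b).$$

The variables $\rho,\omega,b$ are independent, and $b$ has the standard Gaussian density, which we denote by $\varrho$. Put $\psi_0=\tanh$ and $\psi_1=\operatorname{sech}^2$.

### 5.1 Proof of Theorem 2.6(i)

Choose $C_U$ with $|x|\le C_U$ on $U$. Both $\psi_i$ are holomorphic and bounded by $2$ on $|\operatorname{Im}z|\le\pi/4$. Thus $t\mapsto\psi_i(\rho(C_Ut-b))$ is bounded by $2$ on a Bernstein ellipse with parameter $e^{c/(1+\rho)}$.

By Bernstein's estimate, its $j$-th Chebyshev coefficient is at most $4e^{-cj/(1+\rho)}$ in absolute value. The $j$-th Chebyshev polynomial has $C^2([-1,1])$ norm $O(j^4)$. Hence every component of $s_\vartheta$ lies within

$$C(1+\rho)^5e^{-cn/(1+\rho)}$$

of the space $\mathcal P_n$ of polynomials of degree at most $n$, in the $C^2(\overline U)$ norm.

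Let $Q$ project onto the orthogonal complement of $\mathcal L(\chi\mathcal P_n)$. The latter space has dimension at most $(n+1)^d$. By the min–max principle,

$$\lambda_{(n+1)^d+1}\le\operatorname{tr}(QKQ)\le C\,\mathbb E\big[(1+\rho)^{10}e^{-cn/(1+\rho)}\big]\le Ce^{-cn^{2/3}}.$$

The last inequality follows by splitting the expectation at $\rho=n^{1/3}$. Inverting this bound proves (i). ∎

### 5.2 Action of the kernel on wave packets

Let $\mathcal K_i$ be the integral operator with kernel

$$\mathbb E\big[\psi_i(\rho(\omega\cdot x-b))\,\psi_i(\rho(\omega\cdot x'-b))\big].$$

The operator with kernel $\mathbb E[s_\vartheta(x)\cdot s_\vartheta(x')]$ is

$$\mathcal K=\mathcal K_0+\mathbb E[c^2]\Big(\mathcal K_1+\sum_{l=1}^dx_l\,\mathcal K_1\,x_l\Big).\tag{5.1}$$

For smooth $f$ supported in the neighborhood from B2, integration by parts gives

$$Kf=\mathcal L\big(\chi\,\mathcal K(\chi\mathcal L^*f)\big).\tag{5.2}$$

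We work with complex-valued functions, which does not affect eigenvalue multiplicities.

Away from the origin, the Fourier transforms of the two profiles are

$$\widehat\psi_1(t)=\frac{\pi t}{\sinh(\pi t/2)},\qquad\widehat\psi_0(t)=\frac{\widehat\psi_1(t)}{it}.$$

For $s,s'>0$, define

$$M_i(s,s')=\mathbb E\big[\rho^{-2}\widehat\psi_i(-s/\rho)\widehat\psi_i(s'/\rho)\big],\qquad M(s)=M_1(s,s).$$

**Lemma 5.1.** *As $s\to\infty$,*

$$M(s)\sim Cs^{(d+1)/3}\exp\big(-\tfrac32(\pi s)^{2/3}\big).\tag{5.3}$$

*For bounded $u,v$, the ratio $M_i(s+u,s+v)/M(s)$ tends to $1$ if $i=1$ and to $0$ if $i=0$. Whenever $s,s+u,s+v\ge1$, it is at most $C\exp(C|u|^{2/3}+C|v|^{2/3})$.*

*Proof.* The density of $\rho$ is proportional to $\rho^{d-1}e^{-\rho^2/2}$. We have $\widehat\psi_1(t)^2\sim4\pi^2t^2e^{-\pi t}$ as $t\to\infty$, and $\widehat\psi_1(t)^2\le C(1+t)^2e^{-\pi t}$ for all $t\ge0$.

The function $\pi s/\rho+\rho^2/2$ has second derivative at least $1$. Its minimum is $\frac32(\pi s)^{2/3}$, attained at $\rho_s=(\pi s)^{1/3}$, where the second derivative equals $3$. Laplace's method gives (5.3) and

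$$M_0(s,s)\sim\rho_s^2s^{-2}M(s)=o(M(s)).$$

It also shows that $\rho\to\infty$ in probability under the law tilted by $\rho^{-2}\widehat\psi_1(s/\rho)^2/M(s)$.

Since $|(\log\widehat\psi_1)'|\le\pi/2$, the variable $Z_u=\widehat\psi_1((s+u)/\rho)/\widehat\psi_1(s/\rho)$ tends to $1$ in probability under this law. Its second moment is $M(s+u)/M(s)$, which tends to $1$ by (5.3). Thus $Z_u\to1$ in mean square, and the tilted expectation of $Z_uZ_v$ tends to $1$. This proves the limit for $i=1$.

The remaining claims follow from the Cauchy–Schwarz inequality, (5.3), and $|s^{2/3}-(s')^{2/3}|\le|s-s'|^{2/3}$. ∎

Let $\mathcal G$ be the class of compactly supported Gevrey functions of order $5/4$. We use the following standard facts [24, Chapter 1]. The class contains cutoff functions with arbitrarily small support. It is closed under differentiation and under multiplication by functions analytic near the support. The Fourier transform of each of its members, and each derivative of that transform, is $O(e^{-c|\zeta|^{4/5}})$.

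**Lemma 5.2.** *There is a constant $C_0>0$ such that, with $\kappa(s)=C_0s^{1-d}M(s)$, every $\varphi\in\mathcal G$ satisfies*

$$\mathcal K(\varphi e^{i\xi\cdot x})=\kappa(|\xi|)\,e^{i\xi\cdot x}\Big[(1+|x|^2)\,\varrho\Big(\frac{\xi\cdot x}{|\xi|}\Big)\varphi(x)+o(1)\Big]$$

*as $|\xi|\to\infty$. The remainder and all its $x$-derivatives tend to zero locally uniformly in $x$, uniformly in the direction of $\xi$.*

*Proof.* Put $s=|\xi|$. We treat $\mathcal K_0$ and $\mathcal K_1$ together.

*Step 1: Truncation.* Multiply $\widehat\varphi$ and $\widehat\varrho$ by rescaled smooth even cutoffs that equal one up to frequency $s/8$ and vanish beyond $s/4$. Call the resulting functions $\varphi_s$ and $\varrho_s$. They differ from $\varphi$ and $\varrho$ by $O(e^{-cs^{4/5}})$ in $L^1$, because the $L^1$ norm is controlled by a Sobolev norm of the Fourier transform.

All derivatives of $\psi_i$ are bounded, and $\rho$ has all moments. These replacements therefore change each derivative of $\mathcal K_i(\varphi e^{i\xi\cdot x})$ by $O(e^{-cs^{4/5}})$. By (5.3), this is smaller than $M(s)$ times any negative power of $s$, so it can be neglected.

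*Step 2: Fourier representation.* For $f=\varphi_se^{i\xi\cdot x}$, Fourier inversion gives

$$\int\psi_i(\rho(\omega\cdot x'-b))f(x')\,dx'=\frac1{2\pi\rho}\int\widehat\psi_i(-t/\rho)\,e^{itb}\,\widehat f(t\omega)\,dt.$$

For the frequencies $t$ occurring here,

$$\int\psi_i(\rho(\omega\cdot x-b))\varrho_s(b)e^{itb}\,db=\frac1{2\pi\rho}\int\widehat\psi_i\Big(\frac{t+\tau}\rho\Big)\widehat\varrho_s(\tau)e^{i(t+\tau)\omega\cdot x}\,d\tau.$$

The truncations ensure $|t|\ge3s/4$ and $|t+\tau|\ge s/2$, so the singularity of $\widehat\psi_0$ is avoided.

Average over $\rho$ and $\omega$, and substitute $t\omega=\xi+\zeta$. Positive and negative $t$ contribute equally. The truncated version of $e^{-i\xi\cdot x}\mathcal K_i(\varphi e^{i\xi\cdot x})$ is therefore

$$C_d\iint t^{1-d}M_i(t,t+\tau)\,\widehat\varphi_s(\zeta)\,\widehat\varrho_s(\tau)\,e^{i\zeta\cdot x+i\tau\omega\cdot x}\,d\tau\,d\zeta,\tag{5.4}$$

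where now $t=|\xi+\zeta|$, $\omega=(\xi+\zeta)/t$, and $C_d>0$.

*Step 3: Passage to the limit.* Divide (5.4) by $s^{1-d}M(s)$. By Lemma 5.1, the integrand is bounded by

$$C\exp\big(C|\zeta|^{2/3}-c|\zeta|^{4/5}+C|\tau|^{2/3}-\tau^2/2\big).$$

Derivatives in $x$ only add polynomial factors in $\zeta$ and $\tau$.

Along any sequence with $s\to\infty$ and $\xi/s\to\omega_0$, dominated convergence gives the limit $(2\pi)^{d+1}C_d\,\varrho(\omega_0\cdot x)\varphi(x)$ for $i=1$, and the limit $0$ for $i=0$. Compactness of the sphere gives uniformity in the direction. Applying this to $\varphi$ and $x_l\varphi$ in (5.1) proves the lemma. ∎

### 5.3 Proof of Theorem 2.6(ii) and (iii)

*Step 1: A single wave packet.* Let $\varphi\in\mathcal G$ be supported in the neighborhood from B2. Then

$$\chi\mathcal L^*(\varphi e^{i\xi\cdot x})=e^{i\xi\cdot x}\sum_{|\nu|\le2}\xi^\nu\varphi_\nu,$$

where $\varphi_\nu\in\mathcal G$ and the terms of degree two sum to $-\chi P(x,\xi)\varphi$. Also $\mathcal L(\chi v)=\sum_{|\nu|\le2}\tilde A_\nu D_\nu v$, with $\tilde A_\nu\in L^\infty(U)$ and $\tilde A_\nu=\chi A_\nu$ for $|\nu|=2$.

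Combining (5.2) with Lemma 5.2 gives

$$K(\varphi e^{i\xi\cdot x})=\kappa(|\xi|)|\xi|^4e^{i\xi\cdot x}\Big[\Theta\Big(x,\frac\xi{|\xi|}\Big)\varphi+\sum_{|\nu|\le2}\tilde A_\nu R_{\nu,\xi}\Big],\tag{5.5}$$

where

$$\Theta(x,\omega)=\chi(x)^2P(x,\omega)^2(1+|x|^2)\varrho(\omega\cdot x).$$

The functions $R_{\nu,\xi}$ tend to zero in $C^\infty_{\rm loc}(\mathbb R^d)$ as $|\xi|\to\infty$.

*Step 2: A space of wave packets.* Fix a unit vector $\omega_0$ with $\Theta_0=\Theta(x_0,\omega_0)>0$, and fix a small tolerance $\epsilon_0>0$. Choose $\varphi$ so that it equals one on a cube of side $2\pi/A$, for some $A>0$, and so that

$$|\Theta(x,\omega_0)/\Theta_0-1|\le\epsilon_0\quad\text{on }\operatorname{supp}\varphi.\tag{5.6}$$

For small $\lambda$, choose $s$ with $\Theta_0\kappa(s)s^4=\lambda$. By (5.3), we may take $s\asymp\log^{3/2}(1/\lambda)$. For a second tolerance $\epsilon_1>0$, put

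$$\Xi=\Big\{\xi\in A\mathbb Z^d:\ s\le|\xi|\le s+\epsilon_1s^{1/3},\ \Big|\frac\xi{|\xi|}-\omega_0\Big|\le\epsilon_1\Big\}.$$

The thickness of this region tends to infinity. For large $s$, its lattice points are therefore comparable in number to its volume, and

$$|\Xi|\ge cs^{d-2/3}\ge c\log^{3d/2-1}(1/\lambda).\tag{5.7}$$

Let $V$ be the space of functions $f=\varphi\sum_{\xi\in\Xi}z_\xi e^{i\xi\cdot x}$. Parseval's identity on the cube gives $\|f\|\ge c\|z\|_{\ell^2}$. In particular, $\dim V=|\Xi|$.

*Step 3: A uniform estimate on $V$.* Fix a ball $B$ containing $\overline U$. Any smooth functions $R_\xi$ satisfy

$$\Big\|\sum_{\xi\in\Xi}z_\xi e^{i\xi\cdot x}R_\xi\Big\|_{L^2(U)}\le C\sup_\xi\|R_\xi\|_{C^{d+1}(B)}\,\|z\|_{\ell^2}.\tag{5.8}$$

To see this, insert a cutoff supported in $B$ and equal to one on $U$. Integration by parts bounds the entries of the Gram matrix by $C\sup_\xi\|R_\xi\|_{C^{d+1}(B)}^2(1+|\xi-\xi'|)^{-d-1}$. Schur's test then gives (5.8).

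By (5.3), every $\xi\in\Xi$ satisfies $\Theta_0\kappa(|\xi|)|\xi|^4/\lambda=1+O(\epsilon_1)+o(1)$. Moreover, replacing $\xi/|\xi|$ by $\omega_0$ changes $\Theta(x,\xi/|\xi|)\varphi$ by $O(\epsilon_1)$ in $C^{d+1}(B)$.

Apply (5.8) to these two errors and to each $R_{\nu,\xi}$ in (5.5). The factors $\tilde A_\nu$ are bounded and do not depend on $\xi$. Together with (5.6), we obtain

$$\|(K-\lambda)f\|\le\big(\epsilon_0+C_\varphi\epsilon_1+o(1)\big)\lambda\|f\|\qquad\text{for all }f\in V.$$

Choosing first $\epsilon_1$ and then $\lambda$ small gives

$$\|(K-\lambda)f\|\le2\epsilon_0\lambda\|f\|\qquad\text{for all }f\in V.\tag{5.9}$$

*Step 4: Counting eigenvalues.* Suppose that fewer than $\dim V$ eigenvalues lie in $[(1-3\epsilon_0)\lambda,(1+3\epsilon_0)\lambda]$. Then some nonzero $f\in V$ is orthogonal to their eigenspaces, which contradicts (5.9). Since $\epsilon_0$ was arbitrary, (5.7) proves (ii).

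*Step 5: The ball.* In the setting of (iii), $K$ commutes with the orthogonal group. Fix $\ell_0$, and let $Q$ project onto the functions whose angular part consists of spherical harmonics of degree at most $\ell_0$. Then $Q$ commutes with $K$.

Take $f=\varphi e^{i\xi\cdot x}$ with $\xi\in\Xi$. On each sphere of positive radius, every fixed spherical harmonic coefficient of $f$ tends to zero as $|\xi|\to\infty$, by stationary phase. Dominated convergence in the radius gives $\|Qf\|\to0$. Hence $f'=(\mathrm{Id}-Q)f$ is nonzero for small $\lambda$, and (5.9) gives

$$\|(K-\lambda)f'\|\le3\epsilon_0\lambda\|f'\|.$$

So the restriction of $K$ to $\ker Q$ has an eigenvalue within $3\epsilon_0\lambda$ of $\lambda$. Its eigenspace contains a copy of the irreducible space of spherical harmonics of some degree $\ell>\ell_0$. For $d\ge3$, that space has dimension at least $2\ell+1$. Since $\ell_0$ was arbitrary, (iii) follows. ∎

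### 5.4 Proof of Corollary 2.7

By (2.3) and Theorem 2.6(i), a band $I$ containing a small eigenvalue $\lambda$ satisfies

$$\|\Pi_Ih\|\ge c\sqrt\lambda\,\log^{-3d/2}(1/\lambda).\tag{5.10}$$

(i) By Theorem 2.6(ii), there is a small crowding level $\bar\lambda$ with

$$\log(1/\bar\lambda)\le C_\delta(m+2)^{2/(3d-2)}=o(\log(1/\varepsilon)).$$

Theorem 2.3(ii) and (5.10) provide an error rule under which

$$\min_{j\le k}\|r_j\|\ge c\,\frac{\sqrt{\bar\lambda}}k\,\log^{-3d/2}(k^2/\bar\lambda).$$

The right-hand side can be at most $\varepsilon$ only if $k\ge\varepsilon^{-1+o(1)}$.

(ii) Apply Theorem 2.5(iii) with $1<2p<\min(2,1+\theta)$.

(iii) For large $T$, Theorem 2.6(i) gives

$$\log\det(\mathrm{Id}+TK)=\int_0^{\lambda_1}\frac{T\,\#\{n:\lambda_n\ge\lambda\}}{1+T\lambda}\,d\lambda\le C\log^{3d/2+1}T.$$

The claims follow from Theorem 2.5(i) and (ii).

(iv) By Theorem 2.6(iii), there is a $\bar\lambda$, independent of $\delta$, such that each interval $[1.3\cdot4^{-i}\bar\lambda,\,1.5\cdot4^{-i}\bar\lambda]$, $i\ge1$, contains an eigenvalue of multiplicity at least $m+2$. The band $I_i$ containing this eigenvalue is crowded and lies in $[4^{-i}\bar\lambda,\,2\cdot4^{-i}\bar\lambda]$.

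By (5.10), we have $\|\Pi_{I_i}h\|>2\varepsilon$ for all $i\le J=\lfloor c\log(1/\varepsilon)\rfloor$ once $\varepsilon$ is small. For $\delta=\varepsilon^A$, the parameter $L$ in Theorem 2.4 is $O(\log(1/\varepsilon))$. That theorem gives $k_m(\varepsilon,\varepsilon^A)\ge\exp(c\sqrt{\log(1/\varepsilon)})$. ∎
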